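\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bL}{\mathbf L}
\newcommand{\bW}{\mathbf W}
\newcommand{\bU}{\mathbf U}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{An elementary proof of consistent community recovery in
stochastic block Ornstein--Uhlenbeck processes}
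\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Norlyk and Veraart that
spectral clustering recovers the latent groups of a stochastic block
Ornstein--Uhlenbeck process. The assumptions, the algorithm and the rate are
unchanged. The proof uses no matrix concentration inequality. The rate is
determined by the edge counts of single nodes, and the operator norm of the noise
only has to tend to zero, which follows from a scalar Chernoff bound and an
integral over level sets. The same argument removes the logarithm from the rate
in probability. We also give a short proof of the auxiliary error bound for the
discretely observed drift estimator.
\end{abstract}

\section{Introduction}

When a large dynamic system consists of a few unobserved groups, one may hope to
find them by estimating the interaction matrix and clustering its leading
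eigenvectors. For an observed network, the theory of this approach goes back to,
among others, \citet{RCY}, \citet{QR} and \citet{LR}. A later strand of literature
treats networks that are seen only through a time series. \citet{GB} cluster the
estimated coefficients of a vector autoregression, \citet{KB} study directed
communities that change over time, and \citet{Martin} work with the sample
covariance matrix.

\citet{NV} carry this programme over to continuous time. In their stochastic block
Ornstein--Uhlenbeck (SBOU) process, the drift matrix is built from a directed
block model with signed weights. Their main result, Theorem~4.1, states that with
high probability the proportion of misclustered nodes is
\begin{equation}\label{eq:rate}
O\Big(f^2+\frac{d\log d}{\sigma_d^2}\Big),
\end{equation}
where $d$ is the dimension, $f$ bounds the estimation error, and $\sigma_d^2/d$ is
the order of the smallest expected degree.

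Their proof, the only one known to us, follows the established route. The
normalised adjacency matrix is shown to concentrate in operator norm at the rate
$\alpha\asymp(d\log d)^{1/2}/\sigma_d$, by means of the matrix Bernstein
inequality of \citet{Oliveira}. The population matrix is compared entry by entry
with that of a second model, which has self-loops. The operator norm bound is then
inserted into the perturbation theorem of \citet{YWS}.

This route establishes more than \eqref{eq:rate} requires. Let $R$ be the
normalised noise matrix and $X$ an orthonormal basis of the population
eigenspace. The eigenvector error is governed by $\|RX\|_F$, as soon as $\|R\|$ is
smaller than a constant. Each entry of $RX$ is a multiple of the centred total
weight between one node and one group, so the rate is a statement about scalar
sums. It remains to show that $\|R\|\to0$, at any speed, and the crude estimate
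$\|R\|\le4\sqrt\alpha$ takes a few lines.

The paper makes three contributions. First, it proves \eqref{eq:rate} from the
inequality $e^t\le1+t+t^2$, a union bound and basic linear algebra. No result on
random matrices or eigenvector perturbation is quoted, and no second graph model
is needed. Second, it shows that the proportion is in fact
$O_{\PP}(f^2+d/\sigma_d^2)$. Third, although the main theorem takes the bound $f$
as a hypothesis, we also rederive that bound for the feasible drift estimator. We
work with its closed form, in place of the sequence of likelihood approximations
used by Norlyk and Veraart.

Several ideas are borrowed. The passage from sign vectors to the operator norm is
a weak form of the converse to the expander mixing lemma of
\citet[Lemma~3.3]{BL}, who also combine it with Chernoff bounds; see \citet{BN}
for a related result and \citet{Butler} for degree-normalised matrices. We keep
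their distinction between nearby and distant levels, but since a poor bound is
enough, one integral replaces their dyadic rounding. The perturbation step is the
residual form of the $\sin\Theta$ theorem of \citet{DK}, which we reprove. That
the action of random noise on the eigenvectors is more informative than its norm
is a theme of \citet{EBW}. The treatment of the random degrees follows
\citet{Oliveira}, and the population factorisation and the final $k$-means step
are those of \citet{RCY}, \citet{QR} and \citet{NV}. Our contribution is to
combine these in a way that makes sharp matrix concentration unnecessary.

Section~2 recalls the model, Section~3 states the drift estimation result,
Section~4 presents the algorithm and its consistency, and Section~5 concludes.
Proofs are in the supplementary material. Sections~2 and~4 together with
Appendix~\ref{app:main} contain the entire proof of the main theorem.

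\section{The model, notation and definitions}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the operator, Frobenius
and Euclidean norms, $A_{i\bullet}$ for the $i$th row of $A$, and $\preceq$ for
the positive semidefinite order. Limits are taken as $d\to\infty$. An event holds
with high probability (w.h.p.) if its probability tends to one. The notation
$a_d=\Omega(b_d)$ means $b_d=O(a_d)$.

\subsection{The stochastic block Ornstein--Uhlenbeck process}

The two definitions below are those of \citet{NV}.

\begin{definition}[Block model]
The nodes $1,\dots,d$ are split into non-empty groups
$\mathcal V_1,\dots,\mathcal V_k$. Let $s(i)$ be the group of node $i$ and
$Z_{il}=\one\{s(i)=l\}$. Given $\theta_i\in(0,1]$ and
$B=(b_{lm})\in[0,1]^{k\times k}$, put
\[
p_{ij}=\theta_i\theta_jb_{s(i)s(j)},\qquad 1\le i,j\le d.
\]
Let $W$ be a bounded, non-zero random variable with mean $\mu$, whose law does not
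depend on $d$. The adjacency matrix $A$ has zero diagonal and independent
off-diagonal entries: $A_{ij}$ is a copy of $W$ with probability $p_{ij}$, and
zero otherwise. The absolute degree matrix $D$ is diagonal, with
$D_{ii}=\sum_j(|A_{ij}|+|A_{ji}|)$.
\end{definition}

\begin{definition}[SBOU process]
Fix $\psi_1>\psi_2>0$ and let $\bL$ be a $d$-dimensional L\'evy process. Given
$A$, the SBOU process is the stationary solution of
\begin{equation}\label{eq:sde}
\mathrm d\bY_t=-Q\bY_{t-}\,\mathrm dt+\mathrm d\bL_t
\end{equation}
with $Q=\psi_1I+\Psi$ and $\Psi=\psi_2D^{-1/2}A^\top D^{-1/2}$, where
$0^{-1/2}:=0$. We put $\Psi^s=\Psi+\Psi^\top$.
\end{definition}

\begin{remark}
Multiplying $W$ by a positive constant does not change $\Psi$. We therefore assume
$\E|W|=1$, so that $|\mu|\le1$, and fix $w\ge1$ with $|W|\le w$.
\end{remark}

\section{Auxiliary result on drift estimation}\label{sec:drift}

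The process is observed at times $0=t_0<\dots<t_{N_T}=T$. Put $h_n=t_{n+1}-t_n$
and $\Delta=\max_nh_n$, and write $Y_n=\bY_{t_n}$ and
$\Delta_n\bY=\bY_{t_{n+1}}-\bY_{t_n}$, with the same notation for increments of
other processes. Choose thresholds $\nu_i=\Delta^{\beta_i}$ with
$\beta_i\in(0,1/4]$, and let $\tau(x)^{(i)}=x^{(i)}\one\{|x^{(i)}|\le\nu_i\}$. The
feasible estimator of \citet{NV}, which filters jumps as in \citet{Mai}, is
\begin{equation}\label{eq:Qbar}
\bar Q=-\Big(\sum_n\tau(\Delta_n\bY)Y_n^\top\Big)V^{-1},
\qquad V=\sum_nh_nY_nY_n^\top .
\end{equation}
Let $\Sigma$ be the covariance matrix of the Brownian part of $\bL$, and $\kappa$
the smallest eigenvalue of $C_\infty=\E[\bY_0\bY_0^\top]$. The assumptions, which
also specify an exponent $\delta\in(0,1/4]$, are listed in
Appendix~\ref{app:ass}.

\begin{theorem}\label{thm:drift}
Grant Assumption~\ref{ass:drift}. Then, w.h.p., $V$ is invertible and
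\begin{equation}\label{eq:drift}
\|\bar Q-Q\|_F\le\frac{\Delta^\delta}{\kappa}
+\sqrt{\frac{6d^2\|\Sigma\|}{\kappa T}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

Up to a universal constant, the two terms are bounded by the first and third terms
of the bound in Theorem~A.1 of \citet{NV}. In particular, \eqref{eq:drift} tends
to zero whenever their bound does.

\section{Community detection: Methodology and consistency}

\subsection{Methodology}

Let $\widehat\Psi^s$ be a symmetric estimator of $\Psi^s$. The choice of
\citet{NV} is the off-diagonal part of $\bar Q+\bar Q^\top$. Their algorithm has
three steps.
\begin{enumerate}
\item Form $\widehat X\in\mathbb R^{d\times k}$ from orthonormal eigenvectors of
$\widehat\Psi^s$ for the $k$ eigenvalues of largest modulus.
\item Rescale each non-zero row of $\widehat X$ to unit length, obtaining
$\widehat X^*$.
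\item Partition the rows of $\widehat X^*$ by a global minimiser of the $k$-means
criterion. Let $\widehat C_{i\bullet}$ be the centroid assigned to node $i$.
\end{enumerate}

The population counterpart of $\widehat X$ is the $d\times k$ matrix
\begin{equation}\label{eq:X}
X_{il}=\sqrt{\theta_i/\sigma_d}\;Z_{il},
\end{equation}
with $\sigma_d$ as in Assumption~\ref{ass:model} below. Let $\mathcal O$ be an
orthogonal $k\times k$ matrix minimising $\|\widehat X-X\mathcal O\|_F$.
Normalising the rows of $X\mathcal O$ gives $Z\mathcal O$, so the population
centroid of group $l$ is $\mathcal O_{l\bullet}$.

\begin{definition}\label{def:mis}
The set of misclustered nodes is
\[
\mathcal M=\big\{i:\ \|\widehat C_{i\bullet}-\mathcal O_{s(i)\bullet}\|_2\ge
\|\widehat C_{i\bullet}-\mathcal O_{l\bullet}\|_2
\text{ for some }l\ne s(i)\big\}.
\]
\end{definition}

\begin{remark}
This is the definition of \citet{NV}. Their population eigenvector matrix is $X$
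times an orthogonal matrix, which we have absorbed into $\mathcal O$. Nothing
depends on taking the best rotation: the first inequality in \eqref{eq:kmeans}
holds for every orthogonal $\mathcal O$, so any rotation satisfying their
Proposition~4.5 gives the same rate.
\end{remark}

\subsection{Theory}

The following are Assumptions 4.1--4.3 of \citet{NV}.

\begin{assumption}\label{ass:model}
The matrix $B$ does not depend on $d$, $B+B^\top$ is positive definite, and
$\mu\ne0$. Moreover, $\sum_{i\in\mathcal V_l}\theta_i=\sigma_d$ for every $l$,
where $\sigma_d^2/(d\log d)\to\infty$, and $\min_i\theta_i=\Omega(\sigma_d/d)$.
\end{assumption}

\begin{assumption}\label{ass:est}
For some deterministic $f=o(1)$, depending on $d$ and the observation grid,
$\|\widehat\Psi^s-\Psi^s\|\le f$ w.h.p.
\end{assumption}

In this section and in Appendix~\ref{app:main}, implied constants depend only on
$B$, $\psi_2$, the law of $W$ and the constant in the lower bound on $\theta_i$.
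Put $r_l=\sum_m(b_{lm}+b_{ml})\ge2b_{ll}>0$ and
\begin{equation}\label{eq:deg}
\bar d_i=\sum_{j=1}^d(p_{ij}+p_{ji})=\sigma_d\theta_ir_{s(i)},\qquad
\vol(U)=\sum_{i\in U}\bar d_i,\qquad
\alpha=\sqrt{\frac{128\,w\log d}{\min_i\bar d_i}} .
\end{equation}
By Assumption~\ref{ass:model}, $\alpha^2=O(d\log d/\sigma_d^2)=o(1)$. We take $d$
so large that $\alpha\le1/2$ and $d>k$. Define
\[
N_{ij}=A_{ij}+A_{ji}-\mu(p_{ij}+p_{ji}),\qquad
R_{ij}=\frac{N_{ij}}{\sqrt{\bar d_i\bar d_j}},\qquad
K_{lm}=\frac{\mu(b_{lm}+b_{ml})}{\sqrt{r_lr_m}},
\]
and $G=\diag(\bar d_i^{\,1/2}D_{ii}^{-1/2})$. Then $X^\top X=I_k$, and $K$ is
symmetric, invertible and independent of $d$. Since
$(XKX^\top)_{ij}=\mu(p_{ij}+p_{ji})/(\bar d_i\bar d_j)^{1/2}$, we have the exact
identity
\begin{equation}\label{eq:identity}
\Psi^s/\psi_2=G\,(XKX^\top+R)\,G .
\end{equation}
The next proposition contains all that we need to know about the random graph.

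\begin{proposition}\label{prop:noise}
Grant Assumption~\ref{ass:model}. With probability $1-O(1/d)$,
\[
\|G-I\|\le\alpha,\qquad \|RX\|_F=O(\alpha),\qquad \|R\|\le4\sqrt\alpha .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The last bound is far from sharp. Its only role is to keep the noise eigenvalues
below those of $K$, and it does not enter the rate.

\begin{theorem}[Norlyk and Veraart]\label{thm:main}
Grant Assumptions~\ref{ass:model} and~\ref{ass:est}. Then, w.h.p.,
\[
\frac{|\mathcal M|}{d}=O\Big(f^2+\frac{d\log d}{\sigma_d^2}\Big),
\]
and in particular $|\mathcal M|/d\to0$ in probability. The exceptional event has
probability at most $\PP(\|\widehat\Psi^s-\Psi^s\|>f)+O(1/d)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The logarithm comes from bounding the fluctuations of all nodes simultaneously.
Only their mean square matters, which gives the following refinement. For observed
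graphs, \citet{LR} obtain rates without a logarithm from a sharp operator norm
bound.

\begin{corollary}\label{cor:nolog}
Under the same assumptions, $|\mathcal M|/d=O_{\PP}(f^2+d/\sigma_d^2)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}
For the estimator built from $\bar Q$ we have
$\|\widehat\Psi^s-\Psi^s\|\le2\|\bar Q-Q\|_F$, because $\Psi$ is the off-diagonal
part of $Q$. Suppose that Assumption~\ref{ass:drift} holds conditionally on $A$,
uniformly in $A$, and read $\kappa=\Omega(1)$ as a deterministic lower bound. Then
Assumption~\ref{ass:est} holds with $f$ equal to twice the right-hand side of
\eqref{eq:drift}, provided that $d^2\|\Sigma\|=o(\kappa T)$.
\end{remark}

\section{Conclusion}

Consistency of spectral clustering in the SBOU model rests on two facts: the noise
must not create large eigenvalues, and it must nearly annihilate the population
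eigenvectors. Deriving both from one operator norm bound calls for matrix
concentration. Taken separately, both follow from a scalar Chernoff bound, at no
cost in the rate. The proof uses positive definiteness of $B+B^\top$ only to
ensure that $r_l>0$ and that $K$ is invertible. It therefore applies whenever
$B+B^\top$ is invertible, including when links are more likely between groups than
within them.

\appendix
\section*{Supplementary material}

Appendices~\ref{app:ass} and~\ref{app:drift} concern Theorem~\ref{thm:drift} only.
Appendix~\ref{app:main} does not depend on them.

\section{Estimation theory}\label{app:ass}

Let $Q$ be deterministic and let $\bY$ be a stationary, square-integrable solution
of \eqref{eq:sde}, with $\bY_0$ independent of $(\bL_t)_{t\ge0}$. Put
$\widehat C_T=T^{-1}\int_0^T\bY_t\bY_t^\top\mathrm dt$ and
$\beta^*=\max_i\beta_i$.

\begin{assumption}\label{ass:drift}
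We have $\bL=\Sigma^{1/2}\bW+\bU+\bM$ with independent summands, where $\bW$ is a
standard Brownian motion, $\bU$ is a compound Poisson process with rate $\lambda$
and generic jump $\zeta$, and $\bM$ is a centred L\'evy process. Moreover:
\begin{enumerate}
\item[(i)] $\|Q\|_F$, $\|\Sigma\|_F$, $\|C_\infty\|$ and $\lambda$ are $O(d)$,
$\kappa=\Omega(1)$, and $\max_i\operatorname{Var}(\bU_1^{(i)}+\bM_1^{(i)})=O(1)$.
\item[(ii)] $\sup_{\|u\|_2=1}
\PP\big(|u^\top(\widehat C_T-C_\infty)u|>\kappa/(3d)\big)=o(d^{-2})$.
\item[(iii)] $N_T\Delta=O(T)$, and each of $d^{10}\Delta^{1/2}$,
$d^8T\Delta^{1-2\beta^*}$ and $d^2T\max_i\PP(|\zeta^{(i)}|<2\nu_i)$ tends to zero.
\item[(iv)] Either $\bM=0$ and $\delta=1/4$, or there are $\delta\in(0,1/4)$ and
$\varepsilon>0$ such that $d^6\Delta^{1/2-2\beta^*-\delta}\to0$,
$d^3\Delta^{\varepsilon-\delta}\to0$ and
\[
\max_i\sup_{t\le\Delta}\E\big[|\bM_t^{(i)}|\one\{|\bM_t^{(i)}|\le2\nu_i\}\big]
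=O(\Delta^{1+\varepsilon}).
\]
\end{enumerate}
\end{assumption}

\begin{remark}
These conditions are taken from Assumptions A.1--A.5 of \citet{NV}, together with
their A.8 (finite activity, $\bM=0$) or A.9 (infinite activity). Their A.3 and A.4
give (ii) with an exponentially small probability. They state the last display
with cut-off $\nu_i$ and apply it with cut-off $2\nu_i$. We state it as applied;
when the $\beta_i$ are bounded away from zero, the change amounts to multiplying
$\Delta$ by a constant. Their Assumption~A.6, which calls for a mesh that is at
least exponentially small in $d$, is not needed. For penalised estimators based on
a different contrast function, see \citet{DJ}.
\end{remark}

\section{Proof of the estimation result}\label{app:drift}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Put $m_n=\Delta_n\bM$ and write $\Delta_n\bY=q_n+e_n+j_n$, where
\[
q_n=-h_nQY_n+\Sigma^{1/2}\Delta_n\bW,\qquad
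e_n=-\int_{t_n}^{t_{n+1}}Q(\bY_t-Y_n)\,\mathrm dt,\qquad
j_n=\Delta_n\bU+m_n .
\]
With $\rho_n=\tau(\Delta_n\bY)-q_n$ and $S=\sum_n(\Delta_n\bW)Y_n^\top$, formula
\eqref{eq:Qbar} becomes
\begin{equation}\label{eq:split}
Q-\bar Q=\Sigma^{1/2}SV^{-1}+\Big(\sum_n\rho_nY_n^\top\Big)V^{-1}.
\end{equation}
Let $\|\cdot\|_{L^2}=(\E\|\cdot\|_2^2)^{1/2}$. By (i), $\|\bY_t\|_{L^2}=O(d)$,
$\|Q\bY_t\|_{L^2}=O(d^2)$ and $\Tr\operatorname{Cov}(\bL_1)=O(d^2)$, while
stationarity gives $\E\bL_1=\E[Q\bY_0]$. As $d^2\Delta=o(d\Delta^{1/2})$, it
follows from \eqref{eq:sde} that, for $t\in[t_n,t_{n+1}]$,
\begin{equation}\label{eq:mom}
\|\bY_t-Y_n\|_{L^2}=O(d\Delta^{1/2}),\qquad
\|q_n\|_{L^2}=O(d\Delta^{1/2}),\qquad
\|e_n\|_{L^2}=O(d^2\Delta^{3/2}).
\end{equation}

\emph{Step 1: the matrix $V$.} Apply (ii) to the standard basis vectors and to
their normalised pairwise sums and differences, $d^2$ vectors in all. By
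polarisation, w.h.p.\ every entry of $\widehat C_T-C_\infty$ has modulus at most
$\kappa/(3d)$, so that $\|\widehat C_T-C_\infty\|\le\kappa/3$. By \eqref{eq:mom}
and Cauchy--Schwarz, $\E\|V/T-\widehat C_T\|=O(d^2\Delta^{1/2})=o(1)$. Hence
$\|V/T-C_\infty\|\le\kappa/2$ w.h.p. With $V_0=TC_\infty$, this gives
\begin{equation}\label{eq:gram}
\tfrac12V_0\preceq V\preceq\tfrac32V_0,\qquad \|V^{-1}\|\le2/(\kappa T).
\end{equation}

\emph{Step 2: the Brownian term.} We use the method of mixtures \citep{PKL,APS}.
For a fixed $d\times d$ matrix $\Gamma$, the variable
$(\Delta_n\bW)^\top\Gamma Y_n$ is $\mathcal N(0,h_n\|\Gamma Y_n\|_2^2)$ given the
past up to $t_n$. Successive conditioning gives
$\E\exp\{\Tr(\Gamma S^\top)-\frac12\Tr(\Gamma V\Gamma^\top)\}=1$. Integrating over
$\Gamma$ with independent $\mathcal N(0,V_0^{-1})$ rows, we obtain
\[
\E\bigg[\Big(\frac{\det V_0}{\det(V+V_0)}\Big)^{d/2}
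\exp\Big\{\tfrac12\Tr\big(S(V+V_0)^{-1}S^\top\big)\Big\}\bigg]=1 .
\]
On \eqref{eq:gram}, the first factor is at least $(2/5)^{d^2/2}$ and
$V+V_0\preceq3V$. By Markov's inequality, the probability that \eqref{eq:gram}
holds and $\Tr(SV^{-1}S^\top)>3d^2$ is at most $(5/(2e))^{d^2/2}=o(1)$. Thus,
w.h.p.,
\[
\|\Sigma^{1/2}SV^{-1}\|_F^2\le\|\Sigma\|\,\|V^{-1}\|\Tr(SV^{-1}S^\top)
\le\frac{6d^2\|\Sigma\|}{\kappa T}.
\]

\emph{Step 3: the remainder.} In the spirit of \citet{Mai}, let $\mathcal E$ be
the event that, for all $n$ and $i$,
\[
|q_n^{(i)}+e_n^{(i)}|\le\nu_i/2,\qquad\text{and}\qquad
|j_n^{(i)}|>3\nu_i/2\ \text{ if $\bU$ jumps in }(t_n,t_{n+1}].
\]
We have $q_n+e_n=-\int_{t_n}^{t_{n+1}}Q\bY_t\,\mathrm dt+\Sigma^{1/2}\Delta_n\bW$.
Apply Markov's inequality to the squared norm of the integral and to the sixth
power of each Gaussian coordinate. This shows that the first requirement fails
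with probability $O(d^4T\Delta^{1-2\beta^*}+d^4T\Delta^{2-6\beta^*})$. The second
can fail only if some interval contains at least two jumps of $\bU$, or contains
one jump $\zeta$ and has $|\zeta^{(i)}|<2\nu_i$ or $|m_n^{(i)}|\ge\nu_i/2$ for
some $i$. This has probability at most
\[
\lambda^2T\Delta+\lambda Td\Big(\max_i\PP(|\zeta^{(i)}|<2\nu_i)
+O(\Delta^{1-2\beta^*})\Big).
\]
By (iii) and $\beta^*\le1/4$, both bounds tend to zero, so $\mathcal E$ holds
w.h.p.

Work on $\mathcal E$. If $\tau$ keeps the $i$th coordinate of $\Delta_n\bY$, then
$|j_n^{(i)}|\le3\nu_i/2$, so $\bU$ has not jumped and
$\rho_n^{(i)}=e_n^{(i)}+m_n^{(i)}$. If $\tau$ discards it, then
$|j_n^{(i)}|>\nu_i/2$ and $\rho_n^{(i)}=-q_n^{(i)}$. In both cases
\[
|\rho_n^{(i)}|\le|e_n^{(i)}|+|m_n^{(i)}|\one\{|m_n^{(i)}|\le2\nu_i\}
+|q_n^{(i)}|\one\{|j_n^{(i)}|>\nu_i/2\}.
\]
The pair $(m_n,j_n)$ is independent of $(Y_n,q_n)$, and
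$\PP(|j_n^{(i)}|>\nu_i/2)\le\lambda\Delta+O(\Delta^{1-2\beta^*})$, where the last
term comes from $\bM$. Multiply by $\|Y_n\|_2$, take expectations using
\eqref{eq:mom} and (iv), and sum over the $O(dT/\Delta)$ pairs $(n,i)$:
\[
\frac1T\,\E\Big[\one_{\mathcal E}\Big\|\sum_n\rho_nY_n^\top\Big\|_F\Big]
=O\big(d^4\Delta^{1/2}+d^2\Delta^{\varepsilon}+d^3\Delta^{1/2-2\beta^*}\big).
\]
The last two terms are absent if $\bM=0$. By (iii) and (iv) the bound is
$o(\Delta^\delta)$, so $\|\sum_n\rho_nY_n^\top\|_F\le T\Delta^\delta/2$ w.h.p.
Inserting this, \eqref{eq:gram} and Step~2 into \eqref{eq:split} proves
\eqref{eq:drift}.
\end{proof}

\section{Proofs: Main section}\label{app:main}

\subsection{Helpful lemmas}

\begin{lemma}[Edge counts]\label{lem:count}
Grant Assumption~\ref{ass:model}. With probability $1-O(1/d)$, the following hold
for all nodes $i$, all groups $l$, all sets of nodes $U$ and all
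$x,y\in\{0,\pm1\}^d$ that vanish outside $U$:
\[
\text{\rm(a)}\ \ |D_{ii}-\bar d_i|\le\alpha\bar d_i,\qquad
\text{\rm(b)}\ \ |(NZ)_{il}|\le\alpha\bar d_i,\qquad
\text{\rm(c)}\ \ |x^\top Ny|\le\alpha\vol(U).
\]
\end{lemma}

\begin{proof}
Take $U=\{i\}$ in (a) and (b). Each of the three quantities is then of the form
$\xi+\xi_0$. Here $\xi_0$ is the deterministic contribution of the diagonal, with
$|\xi_0|\le2|U|\le\frac12\alpha\vol(U)$, because
$\alpha\min_i\bar d_i\ge\alpha^2\min_i\bar d_i\ge4$. The random part is
\[
\xi=\sum_{\mathbf e}c_{\mathbf e}(\eta_{\mathbf e}-\E\eta_{\mathbf e}),\qquad
|c_{\mathbf e}|\le2,
\]
where $\mathbf e$ runs over the ordered pairs of distinct nodes with an endpoint
in $U$, and $\eta_{\mathbf e}$ is $|A_{\mathbf e}|$ in (a) and $A_{\mathbf e}$ in
(b) and (c). The summands are independent, centred and bounded by $4w$. Since
$\E A_{\mathbf e}^2\le wp_{\mathbf e}$,
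\begin{equation}\label{eq:var}
\E\xi^2\le4w\vol(U).
\end{equation}
As $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E e^{\pm a\xi}\le e^{4wa^2\vol(U)}$ for
$0\le a\le1/(4w)$. With $a=\alpha/(16w)$, Markov's inequality and \eqref{eq:deg}
give
\[
\PP\big(|\xi|>\tfrac12\alpha\vol(U)\big)\le2e^{-\alpha^2\vol(U)/(64w)}
\le2d^{-2|U|}.
\]
There are $(k+1)d$ inequalities in (a) and (b), and $9^{|U|}$ in (c) for each
non-empty $U$. The probability that one of them fails is at most
$2(k+1)/d+2\{(1+9d^{-2})^d-1\}=O(1/d)$.
\end{proof}

The next two lemmas are deterministic.

\begin{lemma}[Level sets]\label{lem:level}
If {\rm(a)} and {\rm(c)} hold, then $\|R\|\le4\sqrt\alpha$.
\end{lemma}

\begin{proof}
Since $R$ is symmetric, it suffices to show that $|z^\top Nz|\le4\sqrt\alpha$
whenever $\sum_i\bar d_iz_i^2=1$. For $t\ge0$ let $U_t=\{i:|z_i|>t\}$, and let
$x_t$ have entries $\operatorname{sign}(z_i)$ on $U_t$ and zero elsewhere. Then
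\[
z=\int_0^\infty x_t\,\mathrm dt,\qquad \int_0^\infty2t\vol(U_t)\,\mathrm dt=1 .
\]
Let $u\le t$. As $U_t\subseteq U_u$, (c) gives
$|x_u^\top Nx_t|\le\alpha\vol(U_u)$. By (a),
$\sum_j|N_{ij}|\le D_{ii}+\bar d_i\le3\bar d_i$, so also
$|x_u^\top Nx_t|\le3\vol(U_t)$. Use the first bound when $t\le u/\sqrt\alpha$ and
the second when $u<t\sqrt\alpha$:
\begin{align*}
|z^\top Nz|&\le2\iint_{0\le u\le t}|x_u^\top Nx_t|\,\mathrm du\,\mathrm dt\\
&\le2\int_0^\infty\frac{u}{\sqrt\alpha}\cdot\alpha\vol(U_u)\,\mathrm du
+2\int_0^\infty t\sqrt\alpha\cdot3\vol(U_t)\,\mathrm dt=4\sqrt\alpha.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Residual bound]\label{lem:res}
Put $H=\widehat\Psi^s/\psi_2$, $E=H-XKX^\top$ and $\gamma=1/\|K^{-1}\|$. If
$\|E\|\le\gamma/2$, then
$\|\widehat X-X\mathcal O\|_F^2\le8\gamma^{-2}\|EX\|_F^2$.
\end{lemma}

\begin{proof}
The projection $\Pi=I-\widehat X\widehat X^\top$ commutes with $H$, and
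$\|\Pi H\|$ is the $(k+1)$th largest modulus of an eigenvalue of $H$. The span of
the $k+1$ leading eigenvectors contains a unit vector $z$ with $X^\top z=0$, so
$\|\Pi H\|\le\|Hz\|_2=\|Ez\|_2\le\gamma/2$. Applying $\Pi$ to $XK=HX-EX$ gives
\[
\gamma\|\Pi X\|_F\le\|\Pi XK\|_F=\|(\Pi H)\Pi X-\Pi EX\|_F
\le\tfrac\gamma2\|\Pi X\|_F+\|EX\|_F ,
\]
that is, $\|\Pi X\|_F\le2\|EX\|_F/\gamma$. Let
$X^\top\widehat X=O_1\diag(c_l)O_2^\top$ be a singular value decomposition, so
that $0\le c_l\le1$. By the minimality of $\mathcal O$,
\[
\|\widehat X-X\mathcal O\|_F^2\le\|\widehat X-XO_1O_2^\top\|_F^2
=2\sum_l(1-c_l)\le2\sum_l(1-c_l^2)=2\|\Pi X\|_F^2.\qedhere
\]
\end{proof}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Work on the event of Lemma~\ref{lem:count}. Since $|(1+t)^{-1/2}-1|\le|t|$ for
$|t|\le1/2$, and by \eqref{eq:X} and \eqref{eq:deg},
\begin{equation}\label{eq:entries}
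|G_{ii}-1|\le\frac{|D_{ii}-\bar d_i|}{\bar d_i},\qquad
(RX)_{il}^2=\frac{(NZ)_{il}^2}{\sigma_d^2\,r_l\,\bar d_i}.
\end{equation}
The first claim now follows from (a). The second follows from (b) and
$\sum_i\bar d_i=\sigma_d^2\sum_lr_l$. The third is Lemma~\ref{lem:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the intersection of the events of Lemma~\ref{lem:count} and
Assumption~\ref{ass:est}, where the bounds of Proposition~\ref{prop:noise} hold.
The matrix $H_0=XKX^\top+R$ has bounded norm, so $\|GH_0G-H_0\|=O(\alpha)$. By
\eqref{eq:identity}, the matrix $E$ of Lemma~\ref{lem:res} therefore satisfies
$\|E-R\|=O(f+\alpha)$. Hence
\[
\|E\|=O(f+\sqrt\alpha)=o(1),\qquad
\|EX\|_F\le\|RX\|_F+\sqrt k\,\|E-R\|=O(f+\alpha).
\]
Since $\gamma$ does not depend on $d$, Lemma~\ref{lem:res} applies for large $d$.

The rows of $\mathcal O$ are at distance $\sqrt2$ from each other, so
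$\|\widehat C_{i\bullet}-\mathcal O_{s(i)\bullet}\|_2\ge1/\sqrt2$ for every
$i\in\mathcal M$. The matrix $Z\mathcal O$ has $k$ distinct rows, so optimality of
$k$-means gives $\|\widehat C-\widehat X^*\|_F\le\|Z\mathcal O-\widehat X^*\|_F$.
Finally, if $x^*,y^*$ are the normalisations of vectors $x$ and $y\ne0$, with
$0^*=0$, then
\[
\|y\|_2\,\|x^*-y^*\|_2\le\big\|\,\|y\|_2\,x^*-x\big\|_2+\|x-y\|_2\le2\|x-y\|_2 .
\]
We apply this to the rows of $\widehat X$ and $X\mathcal O$, the latter having
squared lengths $\theta_i/\sigma_d$. As
$|\mathcal M|\le2\|\widehat C-Z\mathcal O\|_F^2$, these facts yield
\begin{equation}\label{eq:kmeans}
|\mathcal M|\le8\|\widehat X^*-Z\mathcal O\|_F^2
\le\frac{32\,\sigma_d}{\min_i\theta_i}\|\widehat X-X\mathcal O\|_F^2
=O\big(d\,\|EX\|_F^2\big).
\end{equation}
Thus $|\mathcal M|/d=O(f^2+\alpha^2)=O(f^2+d\log d/\sigma_d^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nolog}]
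We have $GH_0GX-XK=GH_0(G-I)X+(G-I)XK+GRX$. On the event used in the last proof,
\eqref{eq:entries} and $\theta_i/\sigma_d=\bar d_i/(\sigma_d^2r_{s(i)})$ therefore
give
\[
\|EX\|_F^2=O\big(f^2+\|(G-I)X\|_F^2+\|RX\|_F^2\big)=O(f^2+\Xi),
\]
where
\[
\Xi=\frac1{\sigma_d^2}\sum_{i=1}^d\frac1{\bar d_i}
\Big\{(D_{ii}-\bar d_i)^2+\sum_{l=1}^k(NZ)_{il}^2\Big\}.
\]
By \eqref{eq:var} and $|\xi_0|\le2$, each square has expectation at most
$4w\bar d_i+4=O(\bar d_i)$. Hence $\E\,\Xi=O(d/\sigma_d^2)$, and the claim follows
from Markov's inequality and \eqref{eq:kmeans}.
\end{proof}

\end{document}
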